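# WISE without Time Stamps: Testing Serial Independence from a Shuffled Similarity Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The WISE test uses randomly permuted copies of a time series as stand-ins for independent data. We ask whether a permuted copy can itself be told apart from an i.i.d. sample with an arbitrary unknown distribution. We construct similarity-based tests for this problem whose level is guaranteed in finite samples on any sample space. Under the high-dimension-low-sample-size (HDLSS) conditions used for WISE, fifteen shuffled observations suffice for power tending to one at the 5% level. With $n$ observations, the smallest level that allows this is $e^{-n+O(\log n)}$. We then find the exact detection boundary for a first-order vector autoregression with standard Gaussian innovations in dimension $p\ge n\log^3n$. The transition matrix $\mathbf A$ is assumed symmetric, positive definite, well conditioned and bounded away from a unit root. Both error probabilities can tend to zero if and only if $\|\mathbf A\|_F^2-\frac12\log n\to+\infty$. If this difference tends to $-\infty$, no test is asymptotically better than guessing.

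## 1 Introduction

Suppose that a series $X_1,\dots,X_n$ in a measurable space $\mathcal X$ has lost its time stamps. We observe $Y_t=X_{\pi(t)}$, where $\pi$ is an unobserved uniform permutation of $[n]=\{1,\dots,n\}$, independent of the series. We wish to test
$$
\mathsf H_0:\ Y_1,\dots,Y_n\text{ are i.i.d. from some law }G\qquad\text{vs.}\qquad \mathsf H_a:\ \text{they are a shuffled dependent series}.
$$
A test has level $\alpha$ if it rejects with probability at most $\alpha$ for *every* $G$.

The question comes from the WISE test of Zhu, Liu, Han and Zhou (2025). Their statistic $\sum_{i,j}w(|i-j|)S(X_i,X_j)$ detects a band along the diagonal of a similarity matrix, and it is calibrated by permutations, which scatter the band. They study both the permutation null and the i.i.d. null. Our question is whether these two nulls can be distinguished. Equivalently, can shuffling hide that a data set was once a time series?

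The usual tools do not apply. The shuffled sample is exchangeable, so no permutation test has power above its level. Unusually similar pairs prove nothing either, because an i.i.d. sample from a mixture with many components contains such pairs.

The closest work is Hutter (2022), who tests the i.i.d. hypothesis for shuffled data by checking whether the multiplicities of repeated values are too regular. Those tests cannot reject when all observations are distinct (his Proposition 3). Vovk (2021) shows that exchangeability and the i.i.d. hypothesis differ by a factor of at most $n^n/n!$. Order-free tests of dependence between observations also exist under matrix normal models (Efron, 2009; Chen and Liu, 2018), where the null is parametric. The broken-sample problem (Jiao, Wu and Xu, 2025) concerns a hidden pairing between two samples.

A second related literature studies planted subgraphs. Bagaria et al. (2020) find the threshold for recovering a hidden Hamiltonian cycle or path from independent edge weights. Wee and Mao (2025) and Addario-Berry et al. (2026) show that a planted matching becomes distinguishable from an Erdős–Rényi graph of equal density near density $n^{-1/2}$, through a shortage of adjacent edges. The same mechanism drives our boundary. In those papers, however, the null is one known law with independent edges. Here it contains every i.i.d. law, and the data are vectors whose similarities are dependent.

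We obtain three results. First, we give tests that are valid for every similarity and every $G$. Second, the HDLSS conditions of Zhu et al. (2025, Theorem 5) already permit consistent testing without time stamps, and we determine the optimal level up to a polynomial factor. Third, for the Gaussian autoregressions described in the abstract, we give a necessary and sufficient condition for consistency. To our knowledge this is the first sharp boundary for detecting a shuffled time series against the unrestricted i.i.d. null.

Section 2 defines the tests and Section 3 states their properties. Section 4 works out two examples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Similarity matrix

Let $S$ be a symmetric measurable similarity and let $n\ge4$. Under strong dependence, the $n-1$ most similar pairs are the consecutive ones. They form a path through all observations, and shuffling preserves this fact. Define the *path event*
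$$
\mathcal E=\Big\{\text{for some permutation }\sigma,\ \ \min_{t<n}S(Y_{\sigma(t)},Y_{\sigma(t+1)})>\max_{|s-t|\ge2}S(Y_{\sigma(s)},Y_{\sigma(t)})\Big\}.
$$
It can be checked by sorting the similarities. On $\mathcal E$, some ordering attains the off-diagonal version of the rearrangement bound in Zhu et al. (2025, Proposition 1) for the lag-one weight.

### 2.2 Test statistic

Under weak dependence the path is invisible, but each observation still has at most two temporal neighbours. Similarity is therefore spread more evenly than independent sampling allows.

Call the first $a=\lfloor n/2\rfloor$ observations *anchors* and the other $b=n-a$ *queries*. For a parameter $\beta>0$, query $j$ divides one unit of mass among the anchors:
$$
r_j(i)=\frac{\exp\{\beta S(Y_i,Y_j)\}}{\sum_{l\le a}\exp\{\beta S(Y_l,Y_j)\}},\qquad i\le a .
$$
Let $u=(1/a,\dots,1/a)$. With sums over pairs of queries, put
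$$
U=\sum_{j<k}\langle r_j-u,r_k-u\rangle,\qquad V=\sum_{j<k}\langle r_j-u,r_k-u\rangle^2,\qquad T=\frac U{\sqrt{1+V}}.
$$
We reject when $\mathcal E$ occurs or $T$ is very negative, which means that the queries overlap too little.

### 2.3 Choice of calibration

The statistic $T$ attains the exact boundary, but our critical value for it is very conservative. A variant has an exact reference distribution. Let each query $j$ independently draw one anchor from $r_j$, and let $D$ count the pairs of queries that draw the same anchor. Let $F$ be the distribution function of this count when all draws are uniform. Its mean is $\binom b2/a$ and its variance is $\binom b2(a-1)/a^2$. We use $F(D)$ as a $p$-value.

## 3 Theoretical Properties

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\lesssim$ hides constants that do not depend on $n$ or $p$.

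### 3.1 Finite-sample validity

**Theorem 1.** *Under $\mathsf H_0$, for every $G$, $S$, $\beta$ and $n\ge4$:*

*(a)* $\displaystyle \mathrm{pr}(\mathcal E)\le\alpha_n:=\frac{(n-1)\,n!}{2(n-2)^{n-2}}$;

*(b)* $\mathrm{pr}(T\le-x)\le4/\sqrt x$ *for all $x>0$;*

*(c)* $\mathrm{pr}\{F(D)\le\alpha\}\le\alpha$ *for all $\alpha\in(0,1)$.*

**Remark 1.** Parts (b) and (c) use only that the $r_j$ are i.i.d. given the anchors. For these parts, $S$ and $\beta$ may therefore be chosen from the anchors in any way.

### 3.2 Consistency analysis

We begin with $n$ fixed and $p\to\infty$.

**Theorem 2 (HDLSS asymptotics).**

*(a) Suppose that $S(X_i,X_j)\to s_{|i-j|}$ in probability for $i\ne j$, with constants $s_1>\max_{2\le k<n}s_k$. Then $\mathrm{pr}(\mathcal E)\to1$.*

*(b) Every test of level $\alpha$ has power at most $\alpha n^n/n!$ against every shuffled series.*

*Hence, under the condition in (a), the infimum of the levels at which the power can tend to one lies between $n!/n^n$ and $\alpha_n\le4n^3\,n!/n^n$.*

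**Remark 2.** Part (b) is the inequality of Vovk (2021), included to show that (a) is nearly optimal. Conditions (C1′)–(C3′) of Zhu et al. (2025) imply the hypothesis of (a) for $S(x,y)=-\|x-y\|^2/p$. Their moment conditions make the variance of each similarity vanish, and their limiting means decrease strictly with the lag. Numerically, $\alpha_{15}\approx0.030$ and $\alpha_{17}\approx0.0065$.

Now let $n\to\infty$, with $p$ and all matrices depending on $n$. Fix $K>1$ and consider the following conditions.

- **(C1)** The series is stationary with $X_t=\mathbf AX_{t-1}+\varepsilon_t$ and i.i.d. $\varepsilon_t\sim N(0,\mathbf I_p)$. The matrix $\mathbf A$ is symmetric positive definite, has condition number at most $K$, and satisfies $\|\mathbf A\|\le1-1/K$.
- **(C2)** $p\ge n\log^3n$.
- **(C3)** $S(x,y)=x^\top\mathbf My$, where $\mathbf M$ is symmetric positive definite, has condition number at most $K$, and satisfies $\|\mathbf M\|_F=1$.

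Condition (C1) is a Gaussian version of the model in Zhu et al. (2025, Remark 5) in which $\mathbf A$ may tend to zero.

**Theorem 3 (Consistency under joint asymptotics).** *Assume (C1)–(C3) and let $\mu=\operatorname{tr}(\mathbf{MA})$.*

*(a) If $\beta^2=\frac12\log n$ and $\mu^2-\frac12\log n\to+\infty$, then $\mathrm{pr}(\mathcal E\text{ or }T\le-x)\to1$ for every fixed $x$.*

*(b) If $\beta^2=2\log n$ and $\liminf\mu^2/\log n>\frac12$, then $\mathrm{pr}\{\mathcal E\text{ or }F(D)\le\alpha\}\to1$ for every fixed $\alpha>0$.*

The converse covers all tests, including those that know $\mathbf A$ and use the full vectors.

**Theorem 4 (Lower bound).** *Assume (C1) and (C2), and suppose that $\|\mathbf A\|_F^2\le\frac12\log n+x$ for a fixed real $x$. Then the power of any sequence of level-$\alpha$ tests has limit superior at most*
$$
\alpha+\big[\alpha\{\exp(8e^{2x})-1\}\big]^{1/2}.
$$

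**Corollary 1 (Detection boundary).** *Assume (C1) and (C2). Tests with level tending to zero and power tending to one exist if and only if*
$$
\|\mathbf A\|_F^2-\tfrac12\log n\to+\infty .
$$
*If the difference tends to $-\infty$, every level-$\alpha$ test has power at most $\alpha+o(1)$.*

**Remark 3.** The boundary is attained with $\mathbf M=\mathbf A/\|\mathbf A\|_F$. The choice $\mathbf M=\mathbf I_p/\sqrt p$ needs no knowledge of $\mathbf A$ and works when $(\operatorname{tr}\mathbf A)^2/p-\frac12\log n\to+\infty$. Theorem 4 with $\mathbf A=\rho\mathbf I_p$ shows that no test improves this condition uniformly over (C1).

## 4 Performance Analysis

We apply the theory to two model families from Zhu et al. (2025). The calculations are analytic, and we report no simulations.

**Vector autoregression.** Let $\mathbf A=\rho\mathbf I_p$, as in their Setting 2.1, and assume (C1) and (C2). With time stamps, the pooled lag-one autocorrelation detects dependence once $np\rho^2\to\infty$. Without them, the boundary moves to $p\rho^2=\frac12\log n+O(1)$.

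Restoring the order is harder still. With independent unit-variance Gaussian edge weights and mean shift $\nu$, exact recovery of a hidden path requires $\nu^2\ge(4+o(1))\log n$ (Bagaria et al., 2020). When $p\rho^2\lesssim\log n$, Lemma 2 below simulates the shuffled series from that model with $\nu^2=p\rho^2+o(1)$. Detection thus begins at one eighth of the value of $p\rho^2$ that is necessary for exact recovery.

**Nonlinear moving average.** In their Setting 5, $X_t=\varepsilon_t\circ\varepsilon_{t-1}\circ\varepsilon_{t-2}$ is a coordinatewise product of standard Gaussian vectors and is serially uncorrelated. Take $S(x,y)=-\|x-y\|_1/p$. The law of large numbers gives $-s_1=4\pi^{-3/2}\approx0.72$ and $-s_2=(2/\pi)^{1/2}\approx0.80$. Since $X_0$ and $X_2$ are conditionally i.i.d. given $\varepsilon_0$, nonnegativity of the energy distance gives $s_k\le s_2$ for $k\ge3$. By Theorem 2, fifteen shuffled observations reveal this dependence at the 5% level as $p\to\infty$.

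## 5 Conclusion

In high dimensions, a shuffled time series can be far from every i.i.d. law, and its similarity matrix is enough to show this. The level guarantees need no assumptions. The sharp boundary is proved only under (C1) and (C2). Lower dimensions, several lags of comparable strength, and the exact optimal power when $\|\mathbf A\|_F^2-\frac12\log n$ stays bounded remain open.

# Supplementary Material

## A Proofs of Theorems 1 and 2

**Theorem 1(a).** We adapt the disjoint-choices argument of Pippenger and Golumbic (1975) for induced cycles to a data-dependent threshold.

Let $\mathcal E_k$ be the event that the identity ordering satisfies the inequality defining $\mathcal E$, with the minimum attained at the pair $(k,k+1)$. The reversal of a valid ordering is also valid, so
$$
\mathrm{pr}(\mathcal E)\le\frac{n!}2\sum_{k<n}\mathrm{pr}(\mathcal E_k).
$$

Condition on $Y_k,Y_{k+1}$ and put $N(x)=\{y:S(x,y)\ge S(Y_k,Y_{k+1})\}$. Reveal the other points in the order $k+2,\dots,n,k-1,\dots,1$. Each new point has exactly one revealed neighbour in the ordering, which we call its parent. Different points have different parents.

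On $\mathcal E_k$, the $l$th new point lies in the set $B_l$ obtained from $N(\text{parent})$ by removing $N(Y_s)$ for every other revealed index $s$. Every later set excludes $N(\text{parent})$, so $B_1,\dots,B_{n-2}$ are disjoint.

The probability that each new point falls in its set equals the expectation of $\prod_lG(B_l)$ when the points are drawn successively from $G(\cdot\mid B_l)$. Here the product is zero if a null set is met. By the arithmetic–geometric mean inequality, the product is at most $(n-2)^{-(n-2)}$. ∎

**Theorem 1(b).** Condition on the anchors. The vectors $\psi_j=r_j-u$ are i.i.d. and have norm at most one. Write $\mathrm E\psi_j=ce$, with $e$ a unit vector, and set
$$
\zeta_j=\psi_j-ce,\qquad \mathbf B=\mathrm E\psi_j\psi_j^\top,\qquad s^2=\mathrm EV=\tbinom b2\|\mathbf B\|_F^2 .
$$
Note that $(b-1)\|\mathbf B\|\le\sqrt2\,s$. With $y=\sum_j\langle\zeta_j,e\rangle$ and $R=\sum_{j<k}\langle\zeta_j,\zeta_k\rangle$,
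$$
U=\tbinom b2c^2+(b-1)cy+R\ge-\frac{b-1}{2b}y^2+R .
$$
We have $\mathrm Ey^2\le b\|\mathbf B\|$, $\mathrm ER=0$ and $\mathrm ER^2\le s^2$. The negative part of $U$ therefore has mean at most $s/\sqrt2+s/2\le5s/4$.

The kernel of $V$ is at most one, and its conditional mean $\psi_j^\top\mathbf B\psi_j$ is at most $\|\mathbf B\|$. The variance formula for U-statistics gives
$$
\mathrm{var}(V)\le s^2+2(b-2)\|\mathbf B\|s^2\le s^2+2\sqrt2\,s^3 .
$$

We may assume $x\ge16$. If $s\le2\sqrt x$, Markov's inequality gives $\mathrm{pr}(T\le-x)\le\mathrm{pr}(U\le-x)\le5/(2\sqrt x)$. Otherwise $s>8$, so $\mathrm{var}(V)\le3s^3$ and
$$
\mathrm{pr}(T\le-x)\le\mathrm{pr}(U\le-xs/2)+\mathrm{pr}(V\le s^2/4)\le\frac5{2x}+\frac{16}{3s}\le\frac4{\sqrt x}.\qquad∎
$$

**Theorem 1(c).** Given the anchors, the draws are i.i.d., so their counts $(N_i)$ are multinomial. The expectation of a Schur-convex function of multinomial counts is Schur-convex in the cell probabilities (Rinott, 1973). It is therefore smallest for uniform probabilities. Apply this to the indicator of $\sum_i\binom{N_i}2>d$. It follows that $\mathrm{pr}(D\le d)\le F(d)$ for every $d$. ∎

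**Theorem 2.** In (a), the true ordering satisfies the inequality defining $\mathcal E$ with probability tending to one.

For (b), let $\varphi$ be a level-$\alpha$ test and let $G$ be the empirical law of any $x_1,\dots,x_n$. Then
$$
\alpha\ge n^{-n}\sum_\sigma\varphi(x_{\sigma(1)},\dots,x_{\sigma(n)}).
$$
Integrating over the law of the series proves (b). The bound on $\alpha_n$ follows from $\{n/(n-2)\}^{n-2}\le e^2$. ∎

## B Gaussian preliminaries

We use four standard facts.

- **(F1)** If $\Sigma_1\succeq\mathbf I/2$ and $\Sigma_2\succ0$, then $\mathrm{TV}\{N(0,\Sigma_1),N(0,\Sigma_2)\}\le3\|\Sigma_1-\Sigma_2\|_F$ (Devroye et al., 2018).
- **(F2)** If $(g,g')$ is centred Gaussian with covariance of bounded norm, then with probability at least $1-n^{-3}$,
$$|g^\top\mathbf Bg'-\mathrm Eg^\top\mathbf Bg'|\lesssim\|\mathbf B\|_F\sqrt{\log n}+\|\mathbf B\|\log n .$$
This is the Hanson–Wright inequality (Vershynin, 2018).
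- **(F3)** A $p\times n$ standard Gaussian matrix $\mathbf Z$ satisfies $\|\mathbf{AZ}\|\le\|\mathbf A\|_F+2\|\mathbf A\|\sqrt n$ with probability at least $1-e^{-n/2}$ (Gordon, 1985, together with Gaussian concentration).
- **(F4)** If $N\to\infty$ and $Nq/\log N\to\infty$, the adjacency matrix of the Erdős–Rényi graph $\mathbb G(N,q)$ is within $3\sqrt{Nq\log N}$ of its mean in operator norm with probability tending to one. This follows from the matrix Bernstein inequality (Vershynin, 2018).

Put $\rho=\|\mathbf A\|$. Under (C1), the lag-$k$ covariance is $\Gamma_k=\mathbf A^k(\mathbf I-\mathbf A^2)^{-1}$. We identify a graph $H$ with its adjacency matrix and write $P_H=N(0,\mathbf I+H\otimes\mathbf A)$ whenever this is defined.

Much of the proof takes place in the regime
$$
\rho^2\lesssim(\log n)/p. \tag{1}
$$
Under (1) and (C2), an $np\times np$ matrix of norm $O(\rho^2)$ has Frobenius norm $O(\sqrt{np}\,\rho^2)=o(1)$. The covariance of $(X_1,\dots,X_n)$ is within $O(\rho^2)$ of $\mathbf I+H\otimes\mathbf A$ in norm, where $H$ is the path $1,2,\dots,n$. By (F1),
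$$
\mathrm{TV}\{\mathcal L(X_1,\dots,X_n),P_H\}\to0. \tag{2}
$$

The next lemma is a multiplicative form of the smooth-maximum interpolation of Chatterjee (2005).

**Lemma 1.** *Let $f$ be a product of at most four weights $r_j(i)$, viewed as a function of the $ab$ anchor–query similarities. For all mean vectors $m,m^0$ and every covariance matrix $\mathbf R$,*
$$
\Big|\log\frac{\mathrm E_{N(m,\mathbf R)}f}{\mathrm E_{N(m^0,\mathbf I)}f}\Big|\le8\beta\|m-m^0\|_\infty+36\beta^2\max_{k,l}|(\mathbf R-\mathbf I)_{kl}| .
$$

*Proof.* The gradient and Hessian of $\log r_j(i)$ have entrywise $\ell_1$ norms at most $2\beta$ and $2\beta^2$. Those of $f$ are therefore at most $8\beta f$ and $72\beta^2f$. Along the segment from $(m^0,\mathbf I)$ to $(m,\mathbf R)$, Gaussian integration by parts shows that the derivative of $\mathrm Ef$ is
$$
\mathrm E\langle m-m^0,\nabla f\rangle+\tfrac12\mathrm E\langle\mathbf R-\mathbf I,\nabla^2f\rangle .
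$$
Divide by $\mathrm Ef$ and integrate. ∎

## C Proof of Theorem 3

Condition (C3) gives $\|\mathbf M\|\le K/\sqrt p$ and $\operatorname{tr}\mathbf M\ge\sqrt p/K$. Hence $\mu\ge\rho\sqrt p/K^2$.

**Step 1: strong dependence.** For $k\ge2$,
$$
\Gamma_1-\Gamma_k\succeq\mathbf A(\mathbf I+\mathbf A)^{-1}\succeq\mathbf A/2 .
$$
The mean similarity at lag one thus exceeds that at every larger lag by at least $\mu/2$. By (F2), all similarities are within $O(\sqrt{\log n})$ of their means with probability tending to one. So there is $C_0=C_0(K)$ such that $\mathrm{pr}(\mathcal E)\to1$ when $\mu^2\ge C_0\log n$.

Passing to subsequences, we may now assume $\mu^2\le C_0\log n$. Then (1) holds.

**Step 2: comparison with independent similarities.** Index the observations by their true times, and write $i\sim j$ if $|i-j|=1$. The anchors form a uniform $a$-subset $\mathcal I$ of $[n]$, with complement $\mathcal J$. By Chebyshev's inequality, each anchor/query pattern of length five occurs $n\{2^{-5}+o_P(1)\}$ times. We condition on a sequence of splits with these limiting frequencies.

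Consider independent vectors
$$
X_{\mathcal I}\sim N(0,\mathbf I+H_{\mathcal{II}}\otimes\mathbf A),\qquad \xi\sim N(0,\mathbf I+H_{\mathcal{JJ}}\otimes\mathbf A),
$$
and set $X_j=\mathbf A\sum_{i\in\mathcal I,\,i\sim j}X_i+\xi_j$ for $j\in\mathcal J$. This model also has covariance within $O(\rho^2)$ of $\mathbf I+H\otimes\mathbf A$. By (F1) and (2), we may work in it.

Given $X_{\mathcal I}$, each $r_j$ is a function of $\xi_j$ and is independent of $\{r_k:|k-j|\ge2\}$. The similarities $X_i^\top\mathbf MX_j$ are conditionally Gaussian, with means and covariances
$$
m_{ij}=\sum_{l\in\mathcal I,\,l\sim j}X_i^\top\mathbf{MA}X_l,\qquad 
\mathbf R_{ij,lk}=X_i^\top\mathbf M\big(1\{j=k\}\mathbf I+1\{j\sim k\}\mathbf A\big)\mathbf MX_l .
$$
For anchors $i,l$,
$$
\begin{aligned}
\mathrm EX_i^\top\mathbf{MA}X_l&=\mu1\{i=l\}+O(\rho\mu),\\
\mathrm EX_i^\top\mathbf M^2X_l&=1\{i=l\}+O(\rho).
\end{aligned}
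$$
Apply (F2) to $\mathbf{MA}$ and $\mathbf M^2$. Their Frobenius norms are at most $\rho$ and $K/\sqrt p$, and their operator norms are at most $K\rho/\sqrt p$ and $K^2/p$. Also $|X_i^\top\mathbf{MAM}X_l|\le\rho\|\mathbf MX_i\|\|\mathbf MX_l\|$. With $m^0_{ij}=\mu1\{i\sim j\}$, we obtain, with probability tending to one,
$$
\|m-m^0\|_\infty\lesssim\frac{\log n}{\sqrt p},\qquad\max|\mathbf R-\mathbf I|\lesssim\sqrt{\frac{\log n}p}.
$$

From now on we condition on such anchors. Let $\mathrm E^0$ denote expectation when the similarities have law $N(m^0,\mathbf I)$. Lemma 1 and (C2) give, uniformly over products $f$ of at most four weights,
$$
\mathrm Ef=\{1+O(n^{-1/2})\}\,\mathrm E^0f. \tag{3}
$$

**Step 3: the signal.** Let $d_j\in\{0,1,2\}$ be the number of anchors adjacent to query $j$, and let $e_i$ be the coordinate vectors. By symmetry and monotonicity, there are constants $\theta_0=0$ and $\theta_1,\theta_2\ge0$ such that
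$$
v_j:=\mathrm E^0r_j-u=\theta_{d_j}\sum_{i\in\mathcal I,\,i\sim j}(e_i-u).
$$
In particular,
$$
\sum_j\mathrm E^0r_j(i)\le b/a+2\le4\quad\text{for every anchor }i. \tag{4}
$$
Put $\theta=(\theta_1+\theta_2)/2$ and $L=e^{\beta Z-\beta^2/2}$, with $Z\sim N(0,1)$. Jensen's inequality, applied to the other terms in the denominator of $r_j(i)$, gives
$$
\theta_1+\frac1a\ge\mathrm E\frac{e^{\beta\mu}L}{e^{\beta\mu}L+a}. \tag{5}
$$

In case (a), tilt the law of $Z$ by $L$. Under the tilted law, $L\le e^{\beta^2/2}=n^{1/4}$ with probability $1/2$. The right side of (5) is thus at least
$$
\frac{e^{\beta\mu}}{2(e^{\beta\mu}n^{1/4}+n)}\ge\frac14\min\{n^{-1/4},\,n^{-1/2}e^{\beta(\mu-\beta)}\}.
$$
Since $\mu^2-\beta^2\to\infty$, also $\beta(\mu-\beta)\to\infty$. Hence $\sqrt n\,\theta\to\infty$.

In case (b), the ratio in (5) is at least $1/2$ when $Z\ge\beta-\mu$. Also $\limsup(\beta-\mu)/\sqrt{\log n}<1/\sqrt2$. The Gaussian tail estimate then gives $n^{1/4}\theta\to\infty$.

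Let $c_{jk}$ count the anchors adjacent to both $j$ and $k$. Then
$$
\langle v_j,v_k\rangle=\theta_{d_j}\theta_{d_k}(c_{jk}-d_jd_k/a). \tag{6}
$$
The pattern frequencies give
$$
\sum_{j<k}\theta_{d_j}\theta_{d_k}c_{jk}=\{\tfrac18+o(1)\}n\theta^2,\qquad\sum_jd_j\theta_{d_j}=\{\tfrac12+o(1)\}n\theta .
$$
Therefore $\sum_{j<k}\langle v_j,v_k\rangle=\{\frac18-\frac14+o(1)\}n\theta^2$.

Now put $\tilde v_j=\mathrm Er_j-u$. By (3) and (4), both $\|\tilde v_j-v_j\|$ and $\|\sum_j(\tilde v_j-v_j)\|_\infty$ are $O(n^{-1/2})=o(\theta)$. Both $\|v_j\|$ and $\|\sum_jv_j\|_\infty$ are $O(\theta)$. The identity $2\sum_{j<k}\langle\tilde v_j,\tilde v_k\rangle=\|\sum_j\tilde v_j\|^2-\sum_j\|\tilde v_j\|^2$ then yields
$$
\sum_{j<k}\langle\tilde v_j,\tilde v_k\rangle=-\{\tfrac18+o(1)\}n\theta^2. \tag{7}
$$

**Step 4: the normalizer.** Let $\kappa=a\max_{i\not\sim j}\mathrm E^0r_j(i)^2$. Always $\kappa\le1$.

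In case (a), $\mathrm EL^2=\sqrt n$. A sum of $a-1$ independent copies of $L$ is below half its mean with probability at most $\exp\{-(a-1)/(8\sqrt n)\}$. This is the Chernoff bound obtained from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Hence $\kappa\lesssim\mathrm EL^2/a\lesssim n^{-1/2}$ in case (a).

Put $J_{il}=\sum_j\mathrm E^0r_j(i)r_j(l)$. Since $\mathrm E^0r_j(i)\lesssim\theta$, we have $J_{ii}\lesssim\kappa+\theta$. If $l\ne i$ and $l\not\sim j$, symmetry among the anchors not adjacent to $j$ gives
$$
\mathrm E^0r_j(i)r_j(l)\le\mathrm E^0r_j(i)/(a-3).
$$
Together with (4), this shows that $J_{il}\lesssim n^{-1}+\theta1\{|i-l|=2\}$ for $i\ne l$. The $r_j$ are independent under $\mathrm E^0$, so (3) gives
$$
\mathrm E\sum_{j<k}\langle r_j,r_k\rangle^2\lesssim\sum_{i,l}J_{il}^2\lesssim n(\theta+\kappa)^2. \tag{8}
$$
Since $\langle r_j-u,r_k-u\rangle=\langle r_j,r_k\rangle-1/a$, the same bound holds for $1+\mathrm EV$.

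**Step 5: the noise.** With $\zeta_j=r_j-\mathrm Er_j$, the difference between $U$ and the left side of (7) is
$$
\sum_j\Big\langle\zeta_j,\sum_{k\ne j}\tilde v_k\Big\rangle+\sum_{k=j+1}\langle\zeta_j,\zeta_k\rangle+\sum_{k\ge j+2}\langle\zeta_j,\zeta_k\rangle .
$$

The terms of the first sum are centred and 1-dependent. They are $O(\theta)$ because $\|\zeta_j\|_1\le2$. The sum is therefore $O_P(\sqrt n\,\theta)$.

Each term of the second sum is at most $\langle r_j+\mathrm Er_j,r_k+\mathrm Er_k\rangle$ in absolute value. By (3), this has mean $\lesssim1/a+\langle v_j,v_k\rangle$. Consecutive queries have $c_{jk}=0$, so $\langle v_j,v_k\rangle\le0$ by (6). The sum is $O_P(1)$.

In the third sum, the terms indexed by $(j,k)$ and $(j',k')$ are orthogonal unless each of $j',k'$ is within distance one of $\{j,k\}$. Independence of $r_j$ and $r_k$ gives $\mathrm E\langle\zeta_j,\zeta_k\rangle^2\le\mathrm E\langle r_j,r_k\rangle^2$. The second moment of the sum is thus bounded by a constant times (8).

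Altogether,
$$
U=-\{\tfrac18+o(1)\}n\theta^2+O_P\{\sqrt n(\theta+\kappa)\},\qquad\sqrt{1+V}=O_P\{\sqrt n(\theta+\kappa)\}.
$$
In case (a), $\kappa=o(\theta)$ and $\sqrt n\,\theta\to\infty$. Hence $T\to-\infty$ in probability.

In case (b), the conditional mean of $D$ given the weights is $U+\binom b2/a$. Its conditional variance is at most
$$
\sum_{j<k}\langle r_j,r_k\rangle+\sum_{j,k,k'\text{ distinct}}\ \sum_ir_j(i)r_k(i)r_{k'}(i),
$$
which has expectation $O(n)$ by (3) and (4). Since $n\theta^2/\sqrt n\to\infty$, it follows that $\{D-\binom b2/a\}/\sqrt n\to-\infty$ in probability. The law $F$ has variance $O(n)$, so Chebyshev's inequality gives $F(D)\to0$ in probability. ∎

## D Proofs of Theorem 4 and Corollary 1

Here (1) holds because $\rho\le K\|\mathbf A\|_F/\sqrt p$. Put
$$
q=2/n,\qquad\nu=\|\mathbf A\|_F+3\rho\sqrt n .
$$
By (C2), $\rho\sqrt n\lesssim1/\log n$, so $\nu^2=\|\mathbf A\|_F^2+o(1)$.

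For a graph $H$ on $[n]$, let $Q_H$ be the law of independent variables $W_{ij}\sim N(\nu H_{ij},1)$, $j<i$. Call $H$ *tame* if $\operatorname{tr}H^4\le n\sqrt{\log n}$. Paths are tame for large $n$. The graph $\mathbb G(n,q)$ is tame with probability tending to one, because $\mathrm E\operatorname{tr}H^4=O(n)$.

We first simulate the vectors from the edge weights. We then show that an Erdős–Rényi graph corresponds to a mixture of i.i.d. laws. Finally we compare the two edge-weight models.

**Lemma 2.** *Under (C1), (C2) and (1), there is a Markov kernel $\mathsf K$, not depending on $H$, such that $\mathrm{TV}(\mathsf KQ_H,P_H)\to0$ uniformly over tame $H$.*

*Proof.* We apply a contraction and add the complementary Gaussian noise, as in Brennan and Bresler (2020). Here the contraction is built from the vectors already generated.

Given $X_1,\dots,X_{i-1}$, let $\mathbf B_i=\nu^{-1}\mathbf A[X_1,\dots,X_{i-1}]$. If $\|\mathbf B_i\|\le1$, set
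$$
X_i=\mathbf B_i(W_{ij})_{j<i}+(\mathbf I-\mathbf B_i\mathbf B_i^\top)^{1/2}Z_i',
$$
with a fresh standard Gaussian vector $Z_i'$. Otherwise set $X_i=0$. This defines $\mathsf K$.

Under $Q_H$, until the norm condition fails, the output has the transition laws of the recursion
$$
X_i=\mathbf A\sum_{j<i}H_{ij}X_j+Z_i,\qquad Z_i\text{ i.i.d. }N(0,\mathbf I_p). \tag{9}
$$
Let $H_-$ be the lower triangular part of $H$. Its entries are nonnegative, so $\|H_-\|\le\|H\|\le(n\sqrt{\log n})^{1/4}$. In particular $\rho\|H\|\to0$, and $\nu\|H\|\le\sqrt n$ for large $n$.

In matrix form, (9) reads $\mathbf X=\mathbf{AX}H_-^\top+\mathbf Z$. By (F3), with probability at least $1-e^{-n/2}$,
$$
\|\mathbf{AX}\|\le\frac{\|\mathbf A\|_F+2\rho\sqrt n}{1-\rho\|H\|}\le\nu .
$$
On this event the norm condition never fails. So $\mathsf KQ_H$ is within $e^{-n/2}$ of the law of (9) in total variation.

That law is centred Gaussian with covariance $\sum_{k,l\ge0}H_-^k(H_-^\top)^l\otimes\mathbf A^{k+l}$. The terms with $k+l\le1$ sum to $\mathbf I+H\otimes\mathbf A$. Entrywise, $0\le\sum_{k+l=m}H_-^k(H_-^\top)^l\le H^m$. The remaining terms therefore have Frobenius norm at most
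$$
\sum_{m\ge2}\sqrt p\,\rho^m\|H^m\|_F\le2\sqrt p\,\rho^2(\operatorname{tr}H^4)^{1/2}\lesssim(\log n)^{-1/4}.
$$
Now apply (F1). ∎

Let $Q_1$ be the average of $Q_H$ over uniform Hamiltonian paths, and let $Q_0$ be its average over $H\sim\mathbb G(n,q)$. By (2) and Lemma 2, the law of the shuffled series is within $o(1)$ of $\mathsf KQ_1$.

**Lemma 3.** *Under the conditions of Lemma 2, there is a random finitely supported law $G$ on $\mathbb R^p$ such that $\mathrm{TV}(\mathrm EG^{\otimes n},\mathsf KQ_0)\to0$.*

*Proof.* Let $N=\lceil n^2\sqrt{\log n}\rceil$ and $H^*\sim\mathbb G(N,q)$. We have $\mathrm EH^*\succeq-q\mathbf I$ and
$$
\rho^2Nq\log N\lesssim(\log n)^{-1/2}.
$$
Since $\mathbf A\succeq0$, (F4) shows that $\mathbf I+H^*\otimes\mathbf A$ is positive definite with probability tending to one. On that event, draw a population of $N$ vectors from $P_{H^*}$. Otherwise set all $N$ vectors to zero. Let $G$ be their empirical law.

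An i.i.d. sample from $G$ uses $n$ distinct indices except with probability at most $n^2/N\to0$. Given distinct indices, the induced subgraph $H$ has law $\mathbb G(n,q)$, so it is tame with probability tending to one. Given these indices and an $H^*$ in the event above, the sample has law $P_H$. Lemma 2 completes the proof. ∎

**Lemma 4.** *If $\nu^2\le\frac12\log n+x+o(1)$, then $\limsup\{1+\chi^2(Q_1\|Q_0)\}\le\exp(8e^{2x})$.*

*Proof.* This is a Gaussian-path analogue of the second-moment bounds for planted matchings and trees in Addario-Berry et al. (2026).

Let $g_t$ be the $N(t,1)$ density. Under $Q_0$ the weights are i.i.d. with density $g=(1-q)g_0+qg_\nu$. Under $Q_H$, edge $e$ has density $g+(H_e-q)(g_\nu-g_0)$. Set
$$
\delta=\int\frac{(g_\nu-g_0)^2}{g}\le\frac{e^{\nu^2}}{1-q}\le\{1+o(1)\}e^x\sqrt n .
$$
For independent uniform Hamiltonian paths $H,H'$,
$$
1+\chi^2(Q_1\|Q_0)=\mathrm E\prod_e\{1+\delta(H_e-q)(H'_e-q)\}.
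$$
Each factor is the integral of a nonnegative function, so it is nonnegative.

Let $\ell$ be the number of common edges. Since $q\binom n2=n-1$, the sum of $(H_e-q)(H'_e-q)$ over all edges is $\ell-q(n-1)$. The sum over the edges that are not common is thus at most $2q\ell-q(n-1)$. Using $1+z\le e^z$ on those edges, we bound the product by
$$
(1+\tau)^\ell e^{-\delta q(n-1)},\qquad\text{where }1+\tau=(1+\delta)e^{2q\delta}.
$$

A given set of $k$ edges of $H$ lies in $H'$ with probability at most $2^k(n-k)!/n!$, as one sees by contracting its components. Hence
$$
\mathrm E(1+\tau)^\ell\le\sum_k\binom{n-1}k(2\tau)^k\frac{(n-k)!}{n!}\le e^{2\tau}.
$$
Finally, $\tau=\delta+4\delta^2/n+o(1)$ and $\delta q(n-1)=2\delta+o(1)$. So $1+\chi^2\le\exp\{8\delta^2/n+o(1)\}$. ∎

**Proof of Theorem 4.** Compose a level-$\alpha$ test with $\mathsf K$ to obtain a randomized test $\varphi$ of the edge weights. The original test has power $\mathrm E_{Q_1}\varphi+o(1)$. It is valid for every $G$, so Lemma 3 gives $\mathrm E_{Q_0}\varphi\le\alpha+o(1)$. By the Cauchy–Schwarz inequality,
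$$
\mathrm E_{Q_1}\varphi\le\mathrm E_{Q_0}\varphi+\{\chi^2(Q_1\|Q_0)\,\mathrm E_{Q_0}\varphi\}^{1/2}.
$$
Lemma 4 finishes the proof. ∎

**Proof of Corollary 1.** Suppose the difference tends to $+\infty$. Apply Theorem 3(a) with $\mathbf M=\mathbf A/\|\mathbf A\|_F$, so that $\mu=\|\mathbf A\|_F$. If $x_n\to\infty$ slowly enough, the test that rejects on $\mathcal E\cup\{T\le-x_n\}$ has power tending to one. By Theorem 1, its level is at most $\alpha_n+4/\sqrt{x_n}\to0$.

Otherwise, the difference is bounded above along a subsequence. Theorem 4, with $\alpha$ arbitrarily small, shows that tests with vanishing level have vanishing power along it. The last assertion follows by letting $x\to-\infty$ in Theorem 4. ∎
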